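\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.24in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem*{assp}{Assumption 1(p)}
\newtheorem*{assq}{Assumption 1(q)}
\newtheorem*{asstwo}{Assumption 2}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Ran}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[A short proof of identification of treatment effects]
{A Short Proof of Identification of Treatment Effects under Limited
Exogenous Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

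\begin{document}

\begin{abstract}
Control variables can identify average treatment effects without full
support when the regression of the outcome on the treatment and the controls
has varying coefficients. Newey and Stouli found exactly when this happens.
The criterion is conditional nonsingularity if the known functions are
functions of the treatment, and a range condition if they are functions of
the controls. We prove both criteria by one short argument, with no added
assumptions. A constant vector, projected on the null space of the
conditional second moment matrix, gives an explicit observationally
equivalent model. Necessity of the first criterion then follows from a trace,
and necessity of the second from a squared norm. The mean of the same
projection gives the identified set for the average coefficients.
\end{abstract}

\maketitle

\noindent{\small\textsc{Keywords:} Average structural function; Control
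variable; Conditional nonsingularity; Orthogonal projection; Varying
coefficients; Discrete instruments.}

\section{Introduction}

Individuals respond differently to a treatment, and they often choose the
treatment in light of those differences. Conditioning on a control variable
removes this dependence, but may leave little variation in the treatment.
With a binary instrument in a triangular model, at most two treatment values
remain at each value of the control. For a continuous treatment, the full
support condition of \citet{IN2009} then fails.

Functional form can make up for the missing variation. \citet{FHMV2008} used
polynomials in the treatment with random coefficients. \citet{MT2016} allowed
for other known functions and for discrete instruments, and recovered mean
coefficients by least squares conditional on the control. For vectors of
treatment dummies, \citet{NS2022} showed that nonsingularity of the
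conditional second moment matrix is necessary as well as sufficient.
\citet{NS2025}, henceforth NS, covered general treatments and two classes of
varying coefficients models. Their main result, stated as their
Theorems~2--5, characterizes identification of the Average Structural
Function (ASF) in each class.

This paper gives a simpler proof of that result in its full generality. The
substance of the result is necessity, which requires a change in the
coefficients that leaves the data unchanged and moves the ASF. The change must
lie in the null space of a random matrix, and an arbitrary choice of null
vectors may be nonmeasurable, may fail to be integrable, or may average to
zero. The two earlier proofs that we know of, in \citet{NS2022} and NS, start
from an arbitrary choice and correct it in several steps. We instead project
a constant vector on the null space. This choice is measurable and bounded,
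and nonzero projection matrices cannot average to zero.

The first benefit is that the selection and correction of null vectors
disappear, and no auxiliary lemma is needed. The second is that one
construction serves both classes of models, for which NS prove necessity
separately. The third is that the construction is exhaustive: with known
functions of the treatment, it produces every value of the average
coefficients that is compatible with the data.

The tools are classical. The range condition is a conditional version of
estimability in linear models \citep{Rao1973}, and the limit formula we use
for the projection is a form of the ridge representation of the
Moore--Penrose inverse \citep{Albert1972}. Null spaces and projections are
used to study identification in nonparametric linear models by
\citet{ST2006}, and \citet{BP2026} use a common null space to describe which
moments of random coefficients are identified in short panels. The plan of
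perturbing coefficients within the null space, and the quadratic identity
behind sufficiency, come from Newey and Stouli. Our contribution is the choice
of perturbation and the proof of necessity that it allows.

Section~\ref{sec:model} sets out the models and Section~\ref{sec:id} states
the result. Section~\ref{sec:disc} compares the proofs and describes what is
identified when nonsingularity fails. Section~\ref{sec:tri} treats discrete
instruments, and Section~\ref{sec:concl} sums up. Appendix~\ref{app:proofs}
contains the proofs.

\section{Modeling framework}\label{sec:model}

The framework and the assumptions are those of NS. An outcome is generated by
$Y=g(X,\varepsilon)$, where $X$ is a treatment and the dimension of the
disturbance $\varepsilon$ is not restricted. A control variable $V$ is
observed or can be recovered from the data. The object of interest is the ASF
of \citet{BP2003},
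\[
\mu(x)\equiv\int g(x,e)\,dF_{\varepsilon}(e).
\]

\subsection{Control regression functions}

The Control Regression Function (CRF), $E[Y\mid X,V]$, has one of two forms.

\begin{assp}
$E[Y\mid X,V]=p(X)'q_{0}(V)$, where the $J$-vector of functions $p$ is known
and $q_{0}$ is unknown.
\end{assp}

\begin{assq}
$E[Y\mid X,V]=p_{0}(X)'q(V)$, where the $K$-vector of functions $q$ is known
and $p_{0}$ is unknown.
\end{assq}

All functions are measurable. To handle both cases at once, write the CRF as
$r(A)'s_{0}(B)$, with
\[
(A,B,r,s_{0})\equiv
\begin{cases}
(X,V,p,q_{0}) & \text{under Assumption 1(p)},\\
(V,X,q,p_{0}) & \text{under Assumption 1(q)},
\end{cases}
\]
and let
\[
\Xi(B)\equiv E[r(A)r(A)'\mid B].
\]
This matrix is computed from the conditional distribution of $A$ given $B$,
so it is symmetric and positive semidefinite. It is taken to be finite with
probability one, as any statement about its rank presupposes, and we set it to
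zero on the exceptional null set. We write $\Nul(\cdot)$ and $\Ran(\cdot)$ for
null space and range. For a symmetric matrix these are orthogonal complements.

\subsection{Average Structural Function}

The second assumption says that averaging the CRF over the controls gives the
ASF.

\begin{asstwo}
With probability one,
\begin{equation}\label{eq:asf}
\mu(X)=
\begin{cases}
p(X)'E[q_{0}(V)] & \text{under Assumption 1(p)},\\
p_{0}(X)'E[q(V)] & \text{under Assumption 1(q)},
\end{cases}
\end{equation}
where the expectations involved are finite.
\end{asstwo}

A \emph{structure} consists of an outcome function $g$, a distribution for
$(\varepsilon,X,V)$, and coefficients $s_{0}$, which together satisfy the
maintained assumptions. Two structures are \emph{observationally equivalent}
if they give the same distribution of $(Y,X,V)$. The coefficients, or the ASF,
are \emph{identified} if they agree with probability one with those of every
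observationally equivalent structure.

\section{Identification}\label{sec:id}

The following statement collects the main result of NS.

\begin{thm}[Newey and Stouli]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let Assumption 1(p) or 1(q) hold, and let $\Xi(B)$ be nonsingular
with probability one. Then $s_{0}(B)$ is identified, and under Assumption 2 so
is the ASF.
\item[(ii)] Let Assumptions 1(p) and 2 hold, with $E[p(X)p(X)']$ nonsingular.
The ASF is identified if, and only if, $E[p(X)p(X)'\mid V]$ is nonsingular
with probability one.
\item[(iii)] Let Assumptions 1(q) and 2 hold. The ASF is identified if, and
only if, $E[q(V)]\in\Ran(E[q(V)q(V)'\mid X])$ with probability one.
\end{enumerate}
\end{thm}

Part (i) is Theorems 2 and 3 in NS, the ``only if'' half of part (ii) is their
Theorem~4, and part (iii) is their Theorem~5. For part (i) NS also assume that
the CRF is square integrable, which we do not use.

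The proof rests on the matrix
\[
\Pi(b)\equiv\text{the orthogonal projection on }\Nul(\Xi(b)).
\]
For any constant vector $c$, the data cannot distinguish $s_{0}(B)$ from
$s_{0}(B)+\Pi(B)c$. With known functions of $X$, this change moves the average
coefficients by $E[\Pi(V)]c$, and the trace of $E[\Pi(V)]$ is the expected
dimension of the null space. With known functions of $V$ and $c=E[q(V)]$, it
moves the ASF by $\|\Pi(X)c\|^{2}$, the squared distance from $E[q(V)]$ to
$\Ran(\Xi(X))$. The complete argument is in Appendix~\ref{app:main}.

\begin{rem}\label{rem:sub}
The equivalent structure used in the proof has disturbance $(\varepsilon,V)$
and outcome function
\begin{equation}\label{eq:gc}
g_{c}(x,\varepsilon,V)\equiv g(x,\varepsilon)+
\begin{cases}
p(x)'\Pi(V)c & \text{under Assumption 1(p)},\\
q(V)'\Pi(x)c & \text{under Assumption 1(q)}.
\end{cases}
\end{equation}
It stays within the leading submodels in NS, so Theorem~\ref{thm:main} also
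holds when any of these is maintained. If $\varepsilon\ind X\mid V$, then
$(\varepsilon,V)\ind X\mid V$. If $Y=p(X)'\beta(\varepsilon)$ with
$\beta(\varepsilon)$ mean independent of $X$ given $V$, then
$\beta(\varepsilon)+\Pi(V)c$ has the same property. If
$Y=p^{*}(X)'\beta(\varepsilon)$, with $p^{*}$ unknown and of arbitrary
dimension and $E[\beta(\varepsilon)\mid V]$ linear in $q(V)$, then
\eqref{eq:gc} appends $\Pi(X)c$ to $p^{*}(X)$ and $q(V)$ to
$\beta(\varepsilon)$. Triangular models are covered in Section~\ref{sec:tri}.
\end{rem}

\section{Discussion of conditional nonsingularity}\label{sec:disc}

\subsection{Comparison with earlier proofs}

For necessity in part (ii), \citet[proof of Theorem~1]{NS2022} and NS
(Lemma~2) proceed in five steps. They pick a nonzero null vector $\Delta(v)$
wherever $\Xi(v)$ is singular. They use a union bound to find a coordinate of
$\Delta(V)$ that is nonzero with positive probability. They set $\Delta$ to
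zero where that coordinate vanishes, multiply by its sign to prevent
cancellation, and divide by $\|\Delta\|$ to obtain integrability. The first
step also requires the choice to be measurable, which is left implicit. For
part (iii), NS give a separate argument with orthogonal complements, and its
necessity half again relies on a measurable choice of null vectors.

The formula $\Pi(B)c$ replaces the five steps and the separate argument, and
its measurability is checked in one line. For sufficiency there was little to
simplify. We use the identity in Lemma~1 of NS and omit their eigenvalue
bound. The conditional normal equations of \citet{MT2016} give an equally
short route to part (i).

\subsection{Identification without conditional nonsingularity}

Let $\theta_{0}\equiv E[q_{0}(V)]$ and $M\equiv E[\Pi(V)]$. The identified set
for $\theta_{0}$ is the set of values that it takes over observationally
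equivalent structures. The structures \eqref{eq:gc} attain all of them.

\begin{thm}\label{thm:set}
Under Assumptions 1(p) and 2, the identified set for $\theta_{0}$ is
$\theta_{0}+\Ran(M)$. For $w\in\mathbb{R}^{J}$, the combination $w'\theta_{0}$
is identified if, and only if, $w\in\Ran(\Xi(V))$ with probability one.
\end{thm}

When \eqref{eq:asf} holds at treatment values $x_{0}$ and $x_{1}$, the choice
$w=p(x_{1})-p(x_{0})$ gives an exact condition for identification of the
average treatment effect $\mu(x_{1})-\mu(x_{0})$.

\subsection{Relation to full support}

Theorem~6 in NS is a separate claim, on which their Theorems~2--5 do not
depend. It concerns a mean-square spanning sequence $p^{J}(X)$ for which the
eigenvalues of $E[p^{J}(X)p^{J}(X)']$ are uniformly bounded. It asserts that,
if conditional nonsingularity holds for every $J$, then
$\Pr(X\in\mathcal{A})>0$ implies $\Pr(X\in\mathcal{A}\mid V)>0$ with
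probability one. We leave this claim out because it fails as stated.

To see this, let $X$ be uniform on $(0,1)$, let $V=1(X>1/2)$, and let $p^{J}$
list the first $J$ orthonormal Legendre polynomials on $(0,1)$. These are
mean-square spanning, and $E[p^{J}(X)p^{J}(X)']=I$. No nonzero polynomial
vanishes on an interval, so $E[p^{J}(X)p^{J}(X)'\mid V]$ is nonsingular for
every $J$. Yet $\Pr(X\leq1/2)=1/2$ and $\Pr(X\leq1/2\mid V=1)=0$. The
difficulty in the proof in NS is that the smallest conditional eigenvalue
depends on $J$ and can tend to zero.

\section{Identification in triangular models}\label{sec:tri}

Suppose that $X=h(Z,\eta)$, where $h$ is strictly monotonic in a continuously
distributed scalar $\eta$ that is independent of the instrument $Z$. The
control $V=F_{X\mid Z}(X\mid Z)$ is then a function of $\eta$, and
$X=Q_{X\mid Z}(V\mid Z)$ with probability one, where $Q_{X\mid Z}$ is the
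conditional quantile function. The structure \eqref{eq:gc} keeps the first
stage and leaves $(Y,X,Z)$ unchanged with probability one. If
$(\varepsilon,\eta)\ind Z$ is maintained, then $(\varepsilon,V,\eta)\ind Z$ as
well. Theorems~\ref{thm:main} and~\ref{thm:set} therefore remain valid when
$Z$ is among the observed variables.

\begin{cor}\label{cor:tri}
In this model let Assumptions 1(p) and 2 hold, and let $Z$ take $m<J$ values.
Then the identified set for $\theta_{0}$ has dimension at least $J-m$. If
$E[p(X)p(X)']$ is nonsingular, the ASF is not identified.
\end{cor}

The last sentence is Theorem~9 in NS. The dimension can exceed $J-m$, because
the null space varies with the control.

\begin{example}
Let $X=Z+\eta$, with $Z\in\{0,1\}$ nondegenerate and $\eta$ uniform on
$(0,1)$, a first stage considered by \citet{FHMV2008}. Take
$p(x)=(1,x,x^{2})'$. Given $V=v$ the treatment equals $v$ or $v+1$, so
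$\Nul(\Xi(v))$ is spanned by the coefficient vector $(v^{2}+v,\,-2v-1,\,1)'$
of the polynomial $(x-v)(x-v-1)$. The three entries are linearly independent
polynomials in $v$, so only $w=0$ is orthogonal to this vector for almost
every $v$. By Theorem~\ref{thm:set}, no nonzero linear combination of
$\theta_{0}$ is identified, although the instrument is only one support point
short.
\end{example}

\section{Conclusion}\label{sec:concl}

Both necessity results of Newey and Stouli follow from one family of
observationally equivalent structures, obtained by projecting constant vectors
on the null space of the conditional second moment matrix. With known
functions of the treatment, this family also traces out the whole identified
set for the average coefficients.

\appendix

\section{Proofs}\label{app:proofs}

Relations between random variables below hold with probability one.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

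For any measurable $\delta$ we have
$E[\{r(A)'\delta(B)\}^{2}\mid B]=\delta(B)'\Xi(B)\delta(B)$. Since $\Xi(B)$ is
positive semidefinite,
\begin{equation}\label{eq:null}
r(A)'\delta(B)=0\quad\Longleftrightarrow\quad\delta(B)\in\Nul(\Xi(B)).
\end{equation}

\emph{Sufficiency.} Observationally equivalent structures have the same CRF,
so by \eqref{eq:null} the difference $\delta(B)$ of their coefficients lies in
$\Nul(\Xi(B))$. If $\Xi(B)$ is nonsingular then $\delta(B)=0$, and under
Assumption 2 the ASFs agree. This gives (i) and the ``if'' half of (ii). In
(iii) the ASFs differ by $\delta(X)'E[q(V)]$, which is zero when
$E[q(V)]\in\Ran(\Xi(X))=\Nul(\Xi(X))^{\perp}$.

\emph{Necessity.} Diagonalizing $\Xi(b)$ shows that
$\Pi(b)=\lim_{n\to\infty}\{I+n\Xi(b)\}^{-1}$, so $\Pi$ is measurable, and as
an orthogonal projection it is bounded. Fix a constant vector $c$, and replace
$\varepsilon$ by $(\varepsilon,V)$, $g$ by $g_{c}$ in \eqref{eq:gc}, and
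$s_{0}$ by $s_{0}+\Pi c$. By \eqref{eq:null}, $r(A)'\Pi(B)c=0$, so $Y$ is
unchanged and Assumption 1(p) or 1(q) still holds. So does Assumption 2,
because both sides of \eqref{eq:asf} change by
\begin{equation}\label{eq:shift}
p(X)'E[\Pi(V)]c\quad\text{in (ii)},\qquad
E[q(V)]'\Pi(X)c\quad\text{in (iii)}.
\end{equation}
If the ASF is identified, \eqref{eq:shift} is therefore zero for every $c$.

In (ii), nonsingularity of $E[p(X)p(X)']$ gives $E[\Pi(V)]c=0$ for every $c$.
Hence
\[
E[\dim\Nul(\Xi(V))]=\tr E[\Pi(V)]=0,
\]
and $\Xi(V)$ is nonsingular. In (iii), the choice $c=E[q(V)]$ gives
\[
\|\Pi(X)c\|^{2}=c'\Pi(X)c=0,
\]
and so $E[q(V)]\in\Nul(\Xi(X))^{\perp}=\Ran(\Xi(X))$.\qed

\subsection{Proof of Theorem \ref{thm:set}}

The matrix $M$ is symmetric, and $w'Mw=E[\|\Pi(V)w\|^{2}]$ for every $w$.
Thus
\begin{equation}\label{eq:kerM}
w\in\Nul(M)\quad\Longleftrightarrow\quad\Pi(V)w=0
\quad\Longleftrightarrow\quad w\in\Ran(\Xi(V)).
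\end{equation}
The structures in Appendix~\ref{app:main} attain $\theta_{0}+Mc$ for every
$c$. Conversely, let $q_{0}+\delta$ be the coefficients of an observationally
equivalent structure. Then $\delta(V)$ is integrable by Assumption 2, and lies
in $\Nul(\Xi(V))$ by \eqref{eq:null}. For each $w\in\Nul(M)$, \eqref{eq:kerM}
gives $w'\delta(V)=0$. Hence $E[\delta(V)]\in\Nul(M)^{\perp}=\Ran(M)$, which
proves the first claim. Finally, $w'\theta$ is constant over
$\theta\in\theta_{0}+\Ran(M)$ exactly when $w\in\Nul(M)$, so the second claim
follows from \eqref{eq:kerM}.\qed

\subsection{Proof of Corollary \ref{cor:tri}}

Given $V$, the treatment $X=Q_{X\mid Z}(V\mid Z)$ takes at most $m$ values, so
$\rank\Xi(V)\leq m<J$. The eigenvalues of $M$ lie in $[0,1]$, and hence
\[
\rank M\geq\tr M=E[\dim\Nul(\Xi(V))]\geq J-m.
\]
The two claims now follow from Theorem~\ref{thm:set} and
Theorem~\ref{thm:main}(ii).\qed

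\end{document}
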